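# A Frequency-Domain Willems' Lemma for Infinite-Dimensional Systems, with Sharp Density Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency-domain version of Willems' fundamental lemma requires excitation of order "horizon plus state dimension", which has no meaning for delay equations or partial differential equations. We determine what replaces this condition for continuous-time well-posed linear systems whose response is known, in all input directions, on a separated set of non-resonant frequencies. Suppose that the system is approximately controllable in time $\tau$ and that its resolvent grows at most like $\exp(|\omega|^\alpha)$, $\alpha<1$, on this set. Then the sinusoidal responses span a dense subspace of the trajectories of length $L$ whenever the *interior* Beurling–Malliavin density of the frequencies exceeds $(L+\tau)/2\pi$. Stability is not required. For every separated set of smaller density, the conclusion fails for some stable single-input single-output system of this class. In particular, no finite order of persistence of excitation suffices. For null-controllable systems and reachable initial states, the sharp condition involves the *exterior* density instead, while exact square-summable expansions are governed by the lower uniform density. Under an additional observability assumption, these expansions yield an error bound for simulation from finitely many noisy samples.

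## I. Introduction

Willems' fundamental lemma (WFL) [1] allows the trajectories of a controllable linear system to be assembled from recorded data, and it underlies data-driven predictive control [2]. Meijer, Scheres, Nouwens, Dolk and Heemels [3] showed that the data may be samples of the frequency-response function (FRF), even if the plant is unstable. On this result they built a predictive control scheme called FreePC. Their hypothesis is that the input spectrum is persistently exciting (PE) of order $L+n_x$, where $L$ is the horizon and $n_x$ is the state dimension.

FRF measurements are especially attractive for plants that have no finite $n_x$, such as flexible structures, acoustic cavities, thermal processes and transport lines. For these plants, [3] leaves a basic question open: which frequencies must be measured for the sinusoidal responses to generate all transients of a given duration?

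Several works are close to this question. Continuous-time versions of WFL for finite-dimensional systems are given in [4], [5], and inputs produced by signal generators are studied in [6]. The role of the controllability index in the finite-dimensional lemma is examined in [7]. López-Montero [8] recently extended persistence of excitation, informativity and WFL to semigroup dynamics. Families of exponentials are a classical tool in controllability theory [9], where the exponents are eigenvalues of the plant. Horváth [10] used such families to decide when samples of a Weyl function determine a one-dimensional Schrödinger operator. To the best of our knowledge, no sharp condition on the excited frequencies is known for an infinite-dimensional WFL.

In this paper, we give such conditions for well-posed systems on Hilbert spaces, measured in all input directions on a separated frequency set $\Lambda$. The state dimension is replaced by a controllability time $\tau$. The number of spectral lines is replaced by one of three densities, and the type of controllability determines which one.

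| Hypothesis on the system | Conclusion on $[0,L]$ | Threshold |
|---|---|---|
| Approximately controllable in time $\tau$, with a resolvent growth bound on $\Lambda$ | Every trajectory can be approximated | $2\pi D_*(\Lambda)>L+\tau$ (interior density) |
| Null controllable in time $\tau$ | Every trajectory from a reachable state can be approximated | $2\pi D^*(\Lambda)>L+\tau$ (exterior density) |
| Null controllable in time $\tau$ | Every trajectory from a reachable state has an $\ell^2$ expansion | $2\pi D^-(\Lambda)>L+\tau$ (lower uniform density) |

In each row, every set satisfying the opposite strict inequality fails to generate the input-state trajectories of some system in the class. We do not settle the cases of equality.

The first row is our main contribution. The literal translation of PE is a condition on $D^*$, and it turns out to be insufficient under approximate controllability. What matters there is that some multisine with the given frequencies can *pause* for a time $L+\tau$. The density formulas for completeness and for pauses are due to Beurling and Malliavin [11] and to Mitkovski and Poltoratski [12], and we use them as stated in Section II.

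Section II collects preliminaries, and Section III describes the setting. Section IV contains the fundamental lemmas and their converses. Sections V and VI treat applications and predictive control, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Basic notation

Hilbert spaces are complex, $j^2=-1$, and $e_\omega(t):=e^{j\omega t}$. The letter $K$ denotes constants that may change from line to line. A set $\Lambda\subset\mathbb R$ is *separated* if its points are at least some $\delta>0$ apart. A *multisine on $\Lambda$* is a function $\sum_{\omega\in\Lambda}c_\omega e_\omega$ with $\sum|c_\omega|<\infty$.

### B. The finite-dimensional lemma

Consider a controllable discrete-time system with $n_x$ states, together with sinusoidal solutions $e^{j\omega_kt}(U_k,X_k,Y_k)$ and their conjugates. Suppose that their inputs span all sequences of length $L+n_x$. By [3, Theorems 1 and 2], these solutions then span (i) all pairs of an initial state and an input of length $L$, and (ii) all input-output trajectories of length $L$.

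### C. Persistence of excitation, pauses and densities

In discrete time, $N$ distinct scalar sinusoids span all sequences of length $N$. Equivalently, some combination of them vanishes for $N-1$ steps and is nonzero at the next. These two properties have different continuous-time counterparts.

**Definition 1.** The set $\Lambda$ is *PE of order $T$* if $\{e_\omega\}_{\omega\in\Lambda}$ spans a dense subspace of $L^2(0,T)$. It *admits a pause of length $T$* if some nonzero multisine on $\Lambda$ vanishes on $[0,T]$. The suprema of such $T$ are denoted by $T_{\rm pe}(\Lambda)$ and $T_{\rm pause}(\Lambda)$, with $\sup\emptyset=0$.

For a locally finite set $\Gamma$, let $n_\Gamma(x)$ equal $\#(\Gamma\cap[0,x))$ for $x\ge0$ and $-\#(\Gamma\cap[x,0))$ for $x<0$. We call $\Gamma$ *$a$-regular* if
$$\int_{\mathbb R}\frac{|n_\Gamma(x)-ax|}{1+x^2}\,dx<\infty .$$
Since $n_\Gamma$ is monotone, this implies $n_\Gamma(x)/x\to a$ as $|x|\to\infty$. The interior and exterior Beurling–Malliavin densities, in the form used in [13], and the lower uniform density are
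$$
\begin{aligned}
D_*(\Lambda)&:=\sup\{a:\Lambda\text{ contains an $a$-regular set}\},\\
D^*(\Lambda)&:=\inf\{a:\Lambda\text{ is contained in an $a$-regular set}\},\\
D^-(\Lambda)&:=\lim_{r\to\infty}\ \inf_{x}\ \#(\Lambda\cap[x,x+r))/r .
\end{aligned}
$$
All three equal $1/\Delta$ for the grid $\Delta\mathbb Z$.

**Lemma 1 (known results).** *Let $\Lambda$ be separated.*

(a) *$T_{\rm pe}(\Lambda)=2\pi D^*(\Lambda)$* [11].

(b) *$T_{\rm pause}(\Lambda)=2\pi D_*(\Lambda)$* [12], [13].

(c) *For every $T>0$, the map $c\mapsto\sum c_\omega e_\omega$ is bounded from $\ell^2(\Lambda)$ to $L^2(0,T)$. It is onto if $2\pi D^-(\Lambda)>T$, and it is not onto if $2\pi D^-(\Lambda)<T$* (Beurling, Kahane and Landau; see [14]).

By taking tensor products, (c) also holds for coefficients in a Hilbert space.

## III. Problem setting

We consider a well-posed linear system $\Sigma$ [15], [16] with Hilbert input, state and output spaces $\mathcal U$, $\mathcal X$ and $\mathcal Y$. Its state is
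$$x(t)=e^{At}x_0+\Phi_tu,\qquad \Phi_tu:=\int_0^te^{A(t-s)}Bu(s)\,ds, \tag{1}$$
where $e^{At}$ is a strongly continuous semigroup. The operator $B$ is bounded from $\mathcal U$ into the extrapolation space $\mathcal X_{-1}$, to which the semigroup and the resolvents extend with unchanged norms. Each $\Phi_t$ is bounded from $L^2(0,t;\mathcal U)$ to $\mathcal X$.

The output $y\in L^2(0,t;\mathcal Y)$ is a bounded linear function of $(x_0,u|_{(0,t)})$, and $y(t+\cdot)$ is the output generated by $(x(t),u(t+\cdot))$. If the output operator is bounded, then $y=Cx+Du$. We write $\mathcal B_L\subset L^2(0,L;\mathcal U\times\mathcal Y)$ for the set of input-output trajectories of length $L$.

**Definition 2.** The system is *approximately controllable in time $\tau$* if $\operatorname{im}\Phi_\tau$ is dense in $\mathcal X$. It is *null controllable in time $\tau$* if $\operatorname{im}e^{A\tau}\subset\operatorname{im}\Phi_\tau$. Its *reachable space* is $\mathcal R:=\bigcup_{t>0}\operatorname{im}\Phi_t$.

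Throughout, $L,\tau>0$ and $\Lambda$ is separated.

**Assumption 1.** The resolvent $R_\omega:=(j\omega-A)^{-1}$ exists as a bounded operator for every $\omega\in\Lambda$.

Let $X_\omega:=R_\omega B:\mathcal U\to\mathcal X$. The input $e_\omega v$ and the initial state $X_\omega v$ produce the state $e_\omega X_\omega v$. By time invariance, the output has the form $e_\omega H(j\omega)v$, which defines the FRF sample $H(j\omega)$. Unless stated otherwise, the data comprise all $\omega\in\Lambda$ and all $v\in\mathcal U$. For $m$ inputs, this is the $m$-experiment setting of [3, Remark 1].

Our main theorem also needs the frequencies to stay away from extremely sharp resonances.

**Assumption 2.** There are $K>0$ and $\alpha\in(0,1)$ such that $\|R_\omega\|\le K\exp(|\omega|^\alpha)$ for all $\omega\in\Lambda$.

Both assumptions hold for every exponentially stable system. For analytic semigroups, stable or not, Assumption 2 follows from Assumption 1. Undamped systems are discussed in Example 3.

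*Remark 1.* If $\Sigma$ is real and $\Lambda=-\Lambda$, only the nonnegative frequencies need to be measured. Taking real parts then gives representations with conjugate-symmetric coefficients, as in [3].

## IV. Willems' lemma in frequency domain

### A. Approximately controllable systems

**Theorem 1.** *Let $\Sigma$ satisfy Assumptions 1 and 2 and be approximately controllable in time $\tau$. Suppose that*
$$2\pi D_*(\Lambda)>L+\tau .$$
*Then the following statements hold.*

(i) *The pairs $(X_\omega v,e_\omega v)$, with $\omega\in\Lambda$ and $v\in\mathcal U$, span a dense subspace of $\mathcal X\times L^2(0,L;\mathcal U)$.*

(ii) *A pair $(u,y)$ belongs to the closure of $\mathcal B_L$ if and only if it is a limit in $L^2(0,L)$ of finite sums*
$$\sum_{\omega\in\Lambda}e^{j\omega t}\begin{bmatrix}I\\ H(j\omega)\end{bmatrix}G_\omega,\qquad G_\omega\in\mathcal U. \tag{2}$$

The proof in [3] rests on a dimension count and the Cayley–Hamilton theorem, and neither is available here. Our argument uses a multisine that pauses. During the pause, the corresponding steady state moves freely, and it equals the impulse response multiplied by an operator that commutes with the semigroup. This allows controllability to be used without knowing how the state arose before the pause.

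### B. Sharpness

The threshold is sharp for each frequency set and, on equidistant grids, for each system.

**Theorem 2.**

(a) *Let $\Lambda$ be any separated set with $2\pi D_*(\Lambda)<L+\tau$. There is an exponentially stable single-input single-output system, with bounded $B$ and $C$ and approximately controllable in time $\tau$, for which both statements of Theorem 1 fail.*

(b) *Let $\Lambda=(2\pi/P)\mathbb Z$ with $P>L$, and let $\Sigma$ satisfy Assumption 1. If statement (i) of Theorem 1 holds, then $\Sigma$ is approximately controllable in time $P-L$.*

Let $\tau_0$ be the infimum of the times in which $\Sigma$ is approximately controllable. Among the grids $\Delta\mathbb Z$ that satisfy our assumptions, the critical resolution for statement (i) is therefore exactly
$$\Delta=\frac{2\pi}{L+\tau_0}. \tag{3}$$

The system in Theorem 2(a) is causal, but its samples on $\Lambda$ coincide with those of a purely anticipative filter. Every combination of the data obeys this anticipative law.

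*Example 1 (PE is not enough).* Measure every other octave of a grid:
$$\Lambda=\{k\Delta:\ k\in\mathbb Z,\ 4^n\le|k|<2\cdot4^n\text{ for some integer }n\ge0\}.$$
Since $n_\Gamma(x)/x$ converges for regular sets $\Gamma$, we have $D^*(\Lambda)=1/\Delta$ and $D_*(\Lambda)=0$. Thus $\Lambda$ is PE of any prescribed order once $\Delta$ is small. Nevertheless, for every $L$, the proof of Theorem 2(a) gives a stable system that is approximately controllable in every positive time and violates the lemma.

The next result shows that Assumption 2 cannot be relaxed to exponential growth. It also shows that one input direction per frequency, which suffices in [3, Theorem 1], is not enough in this class, however fine the grid.

**Proposition 1.** *Let $\Lambda$ be any nonempty separated set. In each of the following cases there is a single-output system, with bounded $B$ and $C$ and with $H\not\equiv0$, that satisfies Assumption 1 and is approximately controllable in every positive time.*

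(a) *It has one input, $\|R_\omega\|\le Ke^{|\omega|}$, and $H(j\omega)=0$ for all $\omega\in\Lambda$.*

(b) *For any prescribed unit vectors $U_\omega\in\mathbb C^2$, it has two inputs, $\|R_\omega\|\le K(1+|\omega|)^3$, and $H(j\omega)U_\omega=0$ for all $\omega\in\Lambda$.*

### C. Null-controllable systems

Under null controllability, PE is again the right notion, and Assumption 2 is not needed.

**Theorem 3.** *Let $\Sigma$ satisfy Assumption 1 and be null controllable in time $\tau$.*

(a) *If $2\pi D^*(\Lambda)>L+\tau$, the closed span of the pairs $(X_\omega v,e_\omega v)$ is $\overline{\mathcal R}\times L^2(0,L;\mathcal U)$. If, moreover, $\mathcal R$ is dense, both statements of Theorem 1 hold.*

(b) *Let $\mathcal U=\mathbb C^m$, and let $(\omega_k,U_k)\in\Lambda\times\mathbb C^m$. Suppose that the functions $e_{\omega_k}U_k$ span a dense subspace of $L^2(0,T;\mathbb C^m)$ for some $T>L+m\tau$. Then the pairs $(X_{\omega_k}U_k,e_{\omega_k}U_k)$ have the closed span stated in (a).*

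(c) *If $2\pi D^-(\Lambda)>L+\tau$, then $(x_0,u)\in\mathcal R\times L^2(0,L;\mathcal U)$ if and only if*
$$(x_0,u)=\sum_{\omega\in\Lambda}(X_\omega G_\omega,e_\omega G_\omega)\quad\text{with}\quad\sum_{\omega\in\Lambda}\big(\|G_\omega\|^2+\|X_\omega G_\omega\|^2\big)<\infty .$$
*In that case, the series (2) converges to the corresponding input-output trajectory.*

Parts (a) and (c) are sharp for every $\Lambda$. To see this, take the delay line $y(t)=u(t-\tau)$, whose state is the input on $(t-\tau,t)$. It is null controllable in time $\tau$, and $\mathcal R=\mathcal X$. A pair $(x_0,u)$ is simply a function on $(-\tau,L)$, and the data are the functions $e_\omega$ on that interval. By Lemma 1, the conclusion of (a) fails if $2\pi D^*(\Lambda)<L+\tau$, and that of (c) fails if $2\pi D^-(\Lambda)<L+\tau$.

The proof constructs an image representation with finite memory. Such representations are known for pseudorational behaviors [17]. Here we obtain one directly from null controls.

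## V. Applications

### A. Choice of the frequency resolution

*Example 2 (Heat conduction).* Let $A$ be the Dirichlet Laplacian on a bounded domain of any dimension, and let $B:\mathbb C^m\to L^2$ describe finitely many heaters. The semigroup is analytic, so approximate controllability in some time implies it in every positive time. For such a plant, (3) gives the critical resolution $2\pi/L$, regardless of the thermal time constants.

*Example 3 (Undamped waves).* On a smooth, bounded, connected domain in $\mathbb R^d$, consider
$$w_{tt}=\nabla^2w+\mathbf 1_{O}u,\qquad y=w_t|_O,$$
with Dirichlet boundary conditions, state space $H_0^1\times L^2$ and $\mathcal U=L^2(O)$. Here $O$ is any nonempty open subset. Let $\rho$ be the largest distance, measured within the domain, from a point to $O$. The system is approximately controllable in every time $\tau>2\rho$ [18], [19], although it is not null controllable in general.

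By Weyl's law, there are $O(\Omega^d)$ eigenfrequencies in $[-\Omega,\Omega]$. For $\Delta$ in a compact subinterval of $(0,\infty)$, the values for which $k\Delta$ lies within $|k|^{-d-1}$ of an eigenfrequency thus have measure $O(k^{-2})$. Since $A$ is skew-adjoint and invertible, the Borel–Cantelli lemma gives Assumptions 1 and 2 for almost every $\Delta$.

Theorem 1 therefore applies to almost every grid with $\Delta<2\pi/(L+2\rho)$. For $d\ge2$, such a grid has only $O(\Omega)$ lines below $\Omega$, against a number of resonances of order $\Omega^d$.

### B. Recovery of lossless systems

If a system is only weakly observable, the closure in Theorem 1(ii) can be much larger than $\mathcal B_L$. For lossless systems, statement (i) still yields uniqueness from input-output data, provided that the slope of the FRF is measured as well.

**Proposition 2.** *Consider two systems with the same input space, each with skew-adjoint $A$, bounded $B$ and output $y=B^*x$. Suppose that both satisfy Assumptions 1 and 2 and are approximately controllable in time $\tau<2\pi D_*(\Lambda)$. If their transfer functions and the first derivatives of these agree on $j\Lambda$, then the systems are unitarily equivalent.*

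In Example 3, this applies to almost every grid with $\Delta<\pi/\rho$.

### C. Simulation from finitely many noisy samples

Suppose that we only have estimates $\hat H_\omega$ with $\|\hat H_\omega-H(j\omega)\|\le\varepsilon$ for $\omega\in\Lambda\cap[-\Omega,\Omega]$, where $\Omega\ge1$. For coefficients $G$ on these frequencies, write
$$u_G:=\sum e_\omega G_\omega,\qquad \hat y_G:=\sum e_\omega\hat H_\omega G_\omega .$$
Given $u$ on $(0,L)$ and $y$ on an initial window $(0,L_0)$, with $0<L_0<L$, we predict $y$ by $\hat y_G$, where $G$ minimizes
$$\|u_G-u\|_{L^2(0,L)}^2+\|\hat y_G-y\|_{L^2(0,L_0)}^2+\lambda^2\|G\|_{\ell^2}^2 . \tag{4}$$
Recall that $\Sigma$ is *final-state observable in time $L_0$* if $\|x(L_0)\|\le K\|y\|_{L^2(0,L_0)}$ whenever $u=0$.

**Proposition 3.** *Let the hypotheses of Theorem 3(c) hold, and let $\Sigma$ be final-state observable in time $L_0$. Suppose that the system is at rest until time $-T_0\le0$ and that its input, extended by zero, lies in the Sobolev space $H^k(-\infty,L;\mathcal U)$ for an integer $k\ge1$. With $\lambda=\varepsilon+\Omega^{-k}$, the minimizer of (4) satisfies*
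$$\|\hat y_G-y\|_{L^2(0,L)}\le K(\varepsilon+\Omega^{-k})\|u\|_{H^k}.$$
*The constant $K$ depends only on $\Sigma$, $\Lambda$, $\tau$, $L$, $L_0$, $T_0$ and $k$.*

The plant may be unstable, and the frequency resolution stays fixed as the error tends to zero.

## VI. Frequency-domain data-driven predictive control

Let $J$ be a continuous real-valued cost on $L^2(0,L;\mathcal U\times\mathcal Y)$. A typical choice combines a quadratic penalty on the mismatch with the measured past on $(0,L_0)$ with a quadratic tracking cost and soft constraints on $(L_0,L)$. Model-based predictive control minimizes $J$ over $\mathcal B_L$. The counterpart of FreePC minimizes $J$ over the sums (2) with $|\omega|\le\Omega$, using exact samples.

**Proposition 4.** *Suppose that statement (ii) of Theorem 1 holds. As $\Omega\to\infty$, the FreePC infimum decreases to $\inf_{\mathcal B_L}J$. If $J$ is strongly convex, the FreePC minimizers converge in $L^2$ to the unique minimizer of $J$ on $\overline{\mathcal B_L}$.*

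This is an infinite-dimensional analogue of [3, Theorem 3]. It concerns the optimization at one time instant and makes no claim about closed-loop stability.

## VII. Conclusions

We determined, apart from the critical densities themselves, which separated frequency sets support a fundamental lemma for infinite-dimensional systems measured in all input directions. The controllability time takes the place of the state dimension. Persistence of excitation remains the correct condition for null-controllable systems. For approximately controllable systems satisfying Assumption 2, it must be replaced by the existence of a multisine that pauses.

## Appendix

### A. Proof of Theorem 1

Let $P:=L+\tau$, and let $\mathcal K$ be the closed span in statement (i).

*1) A multisine that pauses.* By Lemma 1(b), some nonzero multisine $g_0$ on $\Lambda$ vanishes on an interval longer than $P$. Fix $\beta\in(\alpha,1)$. There are nonzero, nonnegative Gevrey bump functions $\psi$, supported arbitrarily close to zero, with $|\hat\psi(\omega)|\le Ke^{-|\omega|^\beta}$. If the support is small enough, then
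$$g:=\psi*g_0=\sum_{\omega\in\Lambda}c_\omega e_\omega$$
is nonzero and vanishes on an interval of length $P$.

For a fixed $s_0$ in the resolvent set, $X_\omega=(I+(s_0-j\omega)R_\omega)(s_0-A)^{-1}B$. Hence Assumption 2 gives
$$\sum_{\omega\in\Lambda}|c_\omega|\,(1+\|R_\omega\|+\|X_\omega\|)<\infty. \tag{5}$$
Since $c_\omega=\lim_{T\to\infty}T^{-1}\int_0^Tg\,e_{-\omega}$, the function $g$ does not vanish on a right half-line. After a translation, which preserves (5), we may assume that
$$g=0\text{ on }[-P,0],\qquad g\not\equiv0\text{ on }[0,\epsilon]\text{ for every }\epsilon>0. \tag{6}$$

*2) Free motion during the pause.* Define
$$Z:=\sum_{\omega\in\Lambda}c_\omega e^{-j\omega P}R_\omega .$$
By (5), $Z$ is bounded on $\mathcal X$ and on $\mathcal X_{-1}$, and it commutes with the semigroup. Differentiating $r\mapsto e^{A(t-r)}e^{j\omega r}R_\omega z$ shows that, strongly on $\mathcal X_{-1}$,
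$$e^{j\omega t}R_\omega=e^{At}R_\omega+\int_0^te^{A(t-r)}e^{j\omega r}\,dr .$$
Multiply by $c_\omega e^{-j\omega P}$ and sum over $\omega$. For $t\in[0,P]$, the resulting integrand contains the factor $g(r-P)=0$. With $t=P-s$, we obtain
$$\sum_{\omega\in\Lambda}c_\omega e^{-j\omega s}R_\omega=Ze^{A(P-s)},\qquad s\in[0,P]. \tag{7}$$

For $\varphi\in L^2(0,P;\mathcal U)$, put $G_\omega:=c_\omega\int_0^Pe^{-j\omega s}\varphi(s)\,ds$. By (5), the series $\sum(X_\omega G_\omega,e_\omega G_\omega)$ converges absolutely to an element of $\mathcal K$. Applying (7) to $B\varphi(s)$ and integrating shows that its first component is $Z\Phi_P\varphi$. By (6), its second component is
$$\int_0^Pg(t-s)\varphi(s)\,ds=\int_0^tg(t-s)\varphi(s)\,ds=:(V\varphi)(t),\qquad t\in[0,L].$$
Thus
$$(Z\Phi_P\varphi,\ V\varphi)\in\mathcal K\qquad\text{for all }\varphi\in L^2(0,P;\mathcal U). \tag{8}$$

*3) The input is free.* If $\varphi$ vanishes on $(0,L)$, then $V\varphi=0$ and $\Phi_P\varphi=\Phi_\tau\varphi(L+\cdot)$. Approximate controllability and (8) give $(Zx,0)\in\mathcal K$ for all $x\in\mathcal X$. Subtracting such elements from (8) shows that $(0,V\varphi)\in\mathcal K$ for every $\varphi$.

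We claim that $V$ has dense range. If $\eta$ is orthogonal to this range, then $\int_s^L\overline{g(t-s)}\,\eta(t)\,dt=0$ for almost every $s\in(0,L)$. In other words, the causal convolution of $\bar g$ and $\eta(L-\cdot)$ vanishes on $(0,L)$. Titchmarsh's theorem [20] states that if the convolution of two integrable functions vanishes on $(0,L)$, then they vanish on intervals $(0,a)$ and $(0,b)$ with $a+b\ge L$. Applying it to each scalar component of $\eta$ and using (6), we find $\eta=0$.

Consequently, $\mathcal K=\mathcal S\times L^2(0,L;\mathcal U)$, where $\mathcal S$ is the closed span of the vectors $X_\omega v$.

*4) The state is free.* The bounded map $(x_0,u)\mapsto x(L)$ sends $(X_\omega v,e_\omega v)$ to $e^{j\omega L}X_\omega v$. It therefore maps $\mathcal K$ into $\mathcal S$, that is,
$$e^{AL}\mathcal S+\operatorname{im}\Phi_L\subset\mathcal S .$$
By induction, $\operatorname{im}\Phi_{nL}\subset\mathcal S$ for all $n\ge1$. This range is dense once $nL\ge\tau$, which proves (i). Statement (ii) follows because $(x_0,u)\mapsto(u,y)$ is bounded and has range $\mathcal B_L$. ∎

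### B. Proof of Theorem 2(a)

*1) Splitting the frequencies.* We first find a partition $\Lambda=\Lambda_1\cup\Lambda_2$ with
$$T_{\rm pe}(\Lambda_1)<L,\qquad T_{\rm pause}(\Lambda_2)<\tau. \tag{9}$$
Let $a:=2\pi D_*(\Lambda)$. If $a<\tau$, take $\Lambda_1=\emptyset$. Otherwise choose $b$ with $a-\tau<b<\min\{a,L\}$.

The set $\Lambda$ contains an $(a'/2\pi)$-regular set $\Gamma$ with $a'>b$. Keeping the points at which $\lfloor(b/a')n_\Gamma\rfloor$ jumps gives a $(b/2\pi)$-regular set $\Lambda_1$, so $2\pi D^*(\Lambda_1)\le b<L$. A disjoint union of regular sets is regular, and their densities add. Hence $\Lambda_2:=\Lambda\setminus\Lambda_1$ satisfies $2\pi D_*(\Lambda_2)\le a-b<\tau$. Lemma 1 now gives (9).

*2) A function vanishing on $j\Lambda$.* By (9) and mollification, there are $L'<L$ and a nonzero $\varphi\in C_c^\infty(0,L')$ such that $p(s):=\int\varphi(t)e^{st}dt$ vanishes on $j\Lambda_1$. Writing $\sigma=\operatorname{Re}s$, we have
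$$|p(s)|\le K(1+|s|)^{-2}\max\{1,e^{L'\sigma}\}.$$
For $\mu\in\Lambda_2$, put $s_\mu:=-1+j\mu$, and define
$$\Theta(s):=\prod_{\mu\in\Lambda_2}\theta_\mu\frac{s-j\mu}{s-s_\mu},$$
where the unimodular constants $\theta_\mu$ make each factor positive at $s=1$. Since $\sum(1+\mu^2)^{-1}<\infty$, this is a convergent Blaschke product for the half-plane $\sigma>-1/2$. It is meromorphic on $\mathbb C$, with simple poles $s_\mu$. The function $p\Theta$ is nonzero and vanishes on $j\Lambda$.

The squared modulus of a factor is $1-(1+2\sigma)|s-s_\mu|^{-2}$. Outside the discs of radius $\delta/3$ around the poles, separation gives $\sum_\mu|s-s_\mu|^{-2}\le K/(1+|\sigma|)$. Hence $\Theta$ is bounded outside these discs. Its residue at $s_\mu$ has modulus $\prod_{\nu\ne\mu}(1+(\mu-\nu)^{-2})^{1/2}$, which is bounded as well. The residues $r_\mu$ of $p\Theta$ therefore satisfy $|r_\mu|\le K(1+|\mu|)^{-2}$.

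*3) The system.* On $\mathcal X=\ell^2(\Lambda_2)$, let
$$A=\operatorname{diag}(s_\mu),\qquad B=\big((1+|\mu|)^{-1}\big)_\mu,\qquad Cx=\sum_\mu(1+|\mu|)r_\mu x_\mu,\qquad D=0 .$$
This system is exponentially stable, $B$ and $C$ are bounded, and $H(s)=\sum_\mu r_\mu/(s-s_\mu)$.

If $\xi$ is orthogonal to $\operatorname{im}\Phi_\tau$, the multisine $\sum_\mu\bar\xi_\mu(1+|\mu|)^{-1}e_\mu$ vanishes on $[0,\tau]$. By (9), $\xi=0$. Thus the system is approximately controllable in time $\tau$. If $D_*(\Lambda)=0$, this argument applies to every positive time.

*4) The anticipative law.* The function $E:=H-p\Theta$ is entire. It satisfies $|E(s)|\le K\max\{1,e^{L'\sigma}\}$ outside the discs and, by the maximum principle, inside them too. It is square integrable on the imaginary axis, because $(r_\mu)$ is summable. By the Paley–Wiener theorem, $E(s)=\int_0^{L'}\eta(t)e^{st}dt$ for some $\eta\in L^2(0,L')$.

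Since $H=E$ on $j\Lambda$, every sum (2), and every $L^2$-limit of such sums, satisfies
$$y(t)=\int_0^{L'}\eta(s)u(t+s)\,ds\qquad\text{for almost every }t\in(0,L-L'). \tag{10}$$
Suppose that all trajectories satisfied (10). Taking $u=0$ and a coordinate vector as initial state gives $r_\mu=0$ for each $\mu$. Then $y=0$ for every input, and (10) gives $\eta=0$. It follows that $p\Theta=H-E=0$, a contradiction. Hence (ii) fails, and therefore so does (i). ∎

### C. Proof of Theorem 2(b)

Let $\zeta$ be orthogonal to $\operatorname{im}\Phi_{P-L}$. Each sinusoidal solution is $P$-periodic, so
$$\langle x(0)-e^{A(P-L)}x(L),\zeta\rangle=\langle\Phi_{P-L}u(L+\cdot),\zeta\rangle=0 .$$
The left-hand side is a bounded functional of $(x_0,u|_{(0,L)})$. By (i), it vanishes identically. Taking $u=0$ shows that $\zeta$ is orthogonal to $\operatorname{im}(I-e^{AP})$.

For $x\in\mathcal X$ and $\omega\in\Lambda$, we have $\int_0^Pe^{-j\omega t}e^{At}x\,dt=(I-e^{AP})R_\omega x$. Hence all Fourier coefficients of the continuous function $t\mapsto\langle e^{At}x,\zeta\rangle$ on $[0,P]$ vanish. Evaluating at $t=0$ gives $\langle x,\zeta\rangle=0$, so $\zeta=0$. ∎

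### D. Proof of Proposition 1

In case (a), set $U_\omega=1$. In both cases, we will choose unit row vectors $b_\mu$ and numbers $\epsilon_\mu>0$ such that
$$\kappa_\mu:=b_\mu U_\mu\ne0,\qquad \sum_{\mu\in\Lambda}\beta_\mu^2\le\frac\delta4,\qquad\text{where }\beta_\mu:=(\epsilon_\mu/|\kappa_\mu|)^{1/2}. \tag{11}$$
For $a\in\ell^\infty(\Lambda)$, define a system on $\ell^2(\Lambda)$ by
$$A=\operatorname{diag}(j(\mu+\epsilon_\mu)),\qquad (Bv)_\mu=\beta_\mu b_\mu v,\qquad Cx=-j\sum_\mu\frac{a_\mu\epsilon_\mu}{\kappa_\mu\beta_\mu}x_\mu ,$$
and let $D$ be any unit row vector. By (11), $B$ and $C$ are bounded, $\epsilon_\mu\le\delta/4$, and $\|R_\omega\|=1/\epsilon_\omega$. Moreover, $H(s)\to D\ne0$ as $s\to+\infty$.

The equations $H(j\omega)U_\omega=0$ read
$$a_\omega-\sum_{\mu\ne\omega}\frac{\epsilon_\mu\,b_\mu U_\omega}{\kappa_\mu(\omega-\mu-\epsilon_\mu)}\,a_\mu=-DU_\omega .$$
By (11), the off-diagonal part has norm at most $1/3$ on $\ell^\infty$, so there is a solution $a$.

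If $\xi$ is orthogonal to $\operatorname{im}\Phi_t$ for some $t>0$, then
$$\sum_\mu\bar\xi_\mu\beta_\mu\,e_{\mu+\epsilon_\mu}\,b_\mu=0\quad\text{on }[0,t]. \tag{12}$$
It remains to choose $b_\mu$ and $\epsilon_\mu$ so that (11) holds and (12) forces $\xi=0$.

*Case (a).* Take $b_\mu=1$ and $\epsilon_\mu=\epsilon e^{-|\mu|}$ with $\epsilon$ small. The sum in (12) is analytic in a strip around $\mathbb R$. It thus vanishes on $\mathbb R$, and $\xi=0$.

*Case (b).* For a uniformly distributed unit row vector $b$ in $\mathbb C^2$ and $r\le1$, the event $|bU_\mu|<r$ has probability $r^2$. By the Borel–Cantelli lemma, almost every $b$ satisfies $\inf_\mu(1+|\mu|)|bU_\mu|>0$. Choose two linearly independent such vectors $b'$ and $b''$. Put $b_\mu=b'$ if $\lfloor\log_2(1+|\mu|)\rfloor$ is even, and $b_\mu=b''$ otherwise. Then (11) holds for $\epsilon_\mu=\epsilon(1+|\mu|)^{-3}$ with $\epsilon$ small.

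By linear independence, (12) splits into two scalar equations. In each, the frequency set is separated and misses intervals $[x,3x/2]$ with arbitrarily large $x$. Its interior density is therefore zero, and Lemma 1(b) gives $\xi=0$. ∎

### E. Proof of Theorem 3

**Lemma 2.** *Under the hypotheses of Theorem 3, let $h>0$. There is a linear map, commuting with translations, that assigns to each $\ell\in L^2_{\rm loc}(\mathbb R;\mathcal U)$ an input-state trajectory $(u,x)$ on $\mathbb R$ with the following properties.*

1. *The pair $(x(0),u|_{(0,L)})$ is a bounded linear function of $\ell|_{(-\tau-h,L)}$.*
2. *For $\omega\in\Lambda$, the image of $e_\omega v$ is $e_\omega\cdot(d_\omega v,X_\omega d_\omega v)$, where the operators $d_\omega$ and $X_\omega d_\omega$ are uniformly bounded.*
3. *Every trajectory that is at rest until $-T_0\le0$ coincides on $(-\infty,L)$ with the image of some $\ell$ vanishing before $-T_0$. For $k\ge0$ and $u\in H^k(-\infty,L)$, this $\ell$ satisfies $\|\ell\|_{H^k(-\infty,L)}\le K\|u\|_{H^k(-\infty,L)}$, with $K$ independent of $u$.*

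*Proof.* Null controllability provides a bounded operator $N:\mathcal X\to L^2(0,\tau;\mathcal U)$ with $e^{A\tau}+\Phi_\tau N=0$, namely the minimum-norm null control.

For $r\in\mathbb R$, start from rest and apply $\ell/h$ on $(r-h,r)$. This leads to the state $z(r):=h^{-1}\Phi_h\ell(r-h+\cdot)$. Then apply $Nz(r)$ on $(r,r+\tau)$. The result is a trajectory $(u^r,x^r)$ supported in $[r-h,r+\tau]$. Both $u^r\in L^2(\mathbb R;\mathcal U)$ and $x^r(t)\in\mathcal X$ depend continuously on $r$. Define
$$(u,x):=\int_{\mathbb R}(u^r,x^r)\,dr .$$
On a bounded time interval, only a bounded set of values of $r$ contributes. Thus $(u,x)$ is a trajectory, and the construction commutes with translations. Extending $Nz(r)$ by zero, we have
$$u=\ell+Q\ell,\qquad Q\ell:=\int_{\mathbb R}(Nz(r))(\cdot-r)\,dr .$$

Property 1 follows from causality and the supports just described.

For $\ell=e_\omega v$, translation invariance gives $u=e_\omega d_\omega v$ for a linear map $d_\omega$, and $x=e_\omega x(0)$. Differentiating (1) in $\mathcal X_{-1}$ gives $x(0)=X_\omega d_\omega v$. The uniform bounds follow from property 1. This proves property 2.

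If $\ell$ vanishes before $-T_0$, its image is at rest until that time, and
$$\|Q\ell\|_{L^2(-T_0,t)}\le\|N\|\int_{-T_0}^t\|z(r)\|\,dr\le K\int_{-T_0}^t\|\ell\|_{L^2(-T_0,r)}\,dr. \tag{13}$$
Iteration gives $\|Q^n\|\le K^n(T_0+L)^n/n!$ on $L^2(-T_0,L)$. Hence $I+Q$ is invertible there, and we take $\ell=(I+Q)^{-1}u$. The inverse commutes with right shifts and therefore with integration from $-T_0$. Thus $\ell^{(i)}=(I+Q)^{-1}u^{(i)}$ for $i\le k$, which proves property 3. ∎

*Proof of (a).* We have $e^{j\omega\tau}X_\omega v=e^{A\tau}X_\omega v+\Phi_\tau(e_\omega v)\in\mathcal R$. So the closed span is contained in $\overline{\mathcal R}\times L^2$.

Conversely, by Lemma 1(a), choose $h$ such that $\Lambda$ is PE of order $L+\tau+h$. Every $(x_0,u)\in\mathcal R\times L^2$ comes from a trajectory that starts from rest, and hence from some $\ell$ by property 3. Approximate $\ell$ in $L^2(-\tau-h,L)$ by finite sums $\sum e_\omega v_\omega$. By properties 1 and 2, the images of these sums are combinations of the data and converge to $(x_0,u)$.

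*Proof of (b).* Choose $h$ with $L+m(\tau+h)\le T$. The operator $I+Q$ is an $m\times m$ matrix of scalar, causal, translation-invariant operators with memory $\tau+h$. These entries commute, because they act on exponentials by multiplication and trigonometric polynomials are dense in $L^2$ of every bounded interval.

Substitute $\ell=\operatorname{adj}(I+Q)\ell'$, so that $u=\det(I+Q)\ell'$. Property 1 then holds for $\ell'$ on the interval $(-m(\tau+h),L)$. The operator $\det(I+Q)-1$ is a signed sum of products of entries of $Q$, so it satisfies an estimate of the form (13). Hence property 3 holds for $\ell'$ as well. Finally, $\ell'=e_{\omega_k}U_k$ produces a scalar multiple of the $k$-th measured solution. The argument for (a) now applies.

*Proof of (c).* Choose $h$ with $L+\tau+h<2\pi D^-(\Lambda)$, and take $\ell$ as in (a). By Lemma 1(c), $\ell=\sum e_\omega v_\omega$ on $(-\tau-h,L)$ with square-summable $v_\omega$. Properties 1 and 2 give the required expansion with $G_\omega=d_\omega v_\omega$.

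For the converse, note that every trajectory on $\mathbb R$ satisfies
$$x(t)=\int_0^1\big(e^{As}x(t-s)+\Phi_su(t-s+\cdot)\big)\,ds .$$
For a finite sum of sinusoidal solutions, Lemma 1(c) therefore gives
$$\|x(t)\|^2\le K\sum\big(\|G_\omega\|^2+\|X_\omega G_\omega\|^2\big).$$
Under the stated summability condition, the series thus converges to a trajectory on $\mathbb R$. Its state $x(0)=e^{A\tau}x(-\tau)+\Phi_\tau u(-\tau+\cdot)$ lies in $\mathcal R$. The outputs converge by well-posedness. ∎

### F. Proof of Proposition 2

Since $R_\nu^*=-R_\nu$, the resolvent identity gives the familiar Loewner formulas (cf. [21])
$$X_\nu^*X_\omega=\frac{H(j\omega)-H(j\nu)}{j\omega-j\nu}\quad(\nu\ne\omega),\qquad X_\omega^*X_\omega=H'(j\omega).$$
The vectors $X_\omega v$ thus have the same inner products in both systems. They span dense subspaces, by Theorem 1 with a small $L$. Hence $X^{(1)}_\omega v\mapsto X^{(2)}_\omega v$ extends to a unitary operator $W$.

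Fix $\nu\in\Lambda$. For $\omega\ne\nu$, we have $R_\nu X_\omega=(X_\nu-X_\omega)/(j\omega-j\nu)$. Therefore $WR_\nu^{(1)}=R_\nu^{(2)}W$ on the span of the vectors $X_\omega^{(1)}v$ with $\omega\neq\nu$. This span is dense, because removing one point does not change $D_*$. It follows that $WA^{(1)}=A^{(2)}W$. Finally, $WX_\nu^{(1)}=X_\nu^{(2)}$ gives $WB^{(1)}=B^{(2)}$. ∎

### G. Proof of Proposition 3

By scaling, assume that $\|u\|_{H^k}=1$. Choose $h$ with $L+\tau+2h<2\pi D^-(\Lambda)$, and take $\ell$ from property 3 of Lemma 2.

Let $\psi_1(t):=\chi(t)t^{k-1}/(k-1)!$ for $t\ge0$ and $\psi_1(t):=0$ otherwise. Here $\chi$ is smooth, equals one near zero, and vanishes beyond $h/2$. Then $\psi_1^{(k)}$ is the Dirac measure minus a function $\psi_0\in C_c^\infty(0,h)$. Consequently,
$$\ell=\psi_1*\ell^{(k)}+\psi_0*\ell,\qquad |\hat\psi_0(\omega)|+|\hat\psi_1(\omega)|\le K(1+|\omega|)^{-k}.$$
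Expand $\ell^{(k)}$ and $\ell$ on $(-\tau-2h,L)$ using a bounded right inverse of the map in Lemma 1(c). Substitution gives
$$\ell=\sum e_\omega v_\omega\ \text{ on }(-\tau-h,L),\qquad \sum(1+|\omega|)^{2k}\|v_\omega\|^2\le K .$$

Put $G^0_\omega:=d_\omega v_\omega$ for $|\omega|\le\Omega$. For any $G$, let $y_G$ be defined like $\hat y_G$, but with exact samples. Lemmas 1(c) and 2 give
$$\|G^0\|\le K,\qquad \|u_{G^0}-u\|+\|y_{G^0}-y\|\le K\Omega^{-k},\qquad \|\hat y_G-y_G\|\le K\varepsilon\|G\|,$$
where the signal norms are those of $L^2(0,L)$. The minimum of (4) is therefore at most $K\lambda^2$. For the minimizer $G$, this implies $\|G\|\le K$ and
$$\|u_G-u\|_{L^2(0,L)}+\|y_G-y\|_{L^2(0,L_0)}\le K\lambda .$$

Splitting a trajectory $(\tilde u,\tilde y)$ into its free and forced parts and using final-state observability gives
$$\|\tilde y\|_{L^2(0,L)}\le K\big(\|\tilde u\|_{L^2(0,L)}+\|\tilde y\|_{L^2(0,L_0)}\big).$$
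Apply this to the trajectory $(u_G-u,\,y_G-y)$, and add the bound on $\hat y_G-y_G$. ∎

### H. Proof of Proposition 4

The sums (2) with $|\omega|\le\Omega$ form closed subspaces contained in $\mathcal B_L$. They increase with $\Omega$, and their union is dense in $\overline{\mathcal B_L}$. Continuity of $J$ gives convergence of the infima.

If $J$ is strongly convex, it has a unique minimizer on each closed subspace. Its minimizer $w^\star$ on $\overline{\mathcal B_L}$ satisfies $J(w)-J(w^\star)\ge\kappa\|w-w^\star\|^2$ on that space, for some $\kappa>0$. Convergence of the minimizers follows. ∎
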